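\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\e{\varepsilon}
\def\o{\omega}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\V{{\cal V}}
\def\HH{{\cal H}}
\def\tr{\mathop{\rm tr}}
\def\med{\mathop{\rm med}}
\def\sgn{\mathop{\rm sgn}}

\title{Sampling of non-vanishing signals of several variables:\\ the cost of small oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded band-limited signals can be recovered by absolutely convergent interpolation formulae from samples of density $1+\e$ times the critical one. For an interval spectrum, the best formulae amplify errors in the samples by a factor of order $\log(1/\e)$. We prove that, in dimension two or higher, this factor is at least a positive power of $1/\e$, for every sampling set and every formula, if the spectrum is a convex body that has no centre of symmetry or has a curved $C^2$ piece of boundary. Among planar convex spectra with piecewise $C^2$ boundary, the best factor is at most polylogarithmic for centrally symmetric polygons, and lies between two powers of $1/\e$ for all the others. For convex spectra without a centre of symmetry, a power lower bound holds also for the ratio of the frame bounds for signals of finite energy.
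\end{abstract}

\section{Introduction}

The Whittaker--Shannon--Kotelnikov series need not converge absolutely for a band-limited signal that does not decay at infinity. Dokuchaev \cite{D} gave an explicit modification that applies to such signals. He noted that it requires oversampling, that the oversampling can be as small as one wishes, and that other formulae may exist. This leads to the question of what small oversampling costs when both the sampling set and the formula are chosen in the best way. For bounded signals, the cost is the sum of the moduli of the coefficients, since this is the factor by which errors in the samples can be amplified.

For an interval spectrum the order of this cost is known. Stable recovery from oversampled data goes back to Cartwright \cite{Ca} and Beurling \cite{Beu}. If the density of the samples is $1+\e$ times the critical one, then the least cost is of order $\log(1/\e)$; see Bernstein \cite{Be} for equidistant samples, and Olevskii and Ulanovskii \cite{OU} for arbitrary ones.

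In several variables the critical density is given by Landau's theorem \cite{La}, and most of the work on its attainability concerns signals of finite energy. There is no orthogonal basis of exponentials on a non-symmetric convex body \cite{Ko}, or on a polytope whose facets with some two opposite normals have different total areas \cite{KP}. Riesz bases of exponentials exist on zonotopes \cite{DL}. The first set without such a basis was found in \cite{KNO}, and non-existence for balls and triangles is the subject of \cite{OC}. See also \cite{Crit} on sampling at the critical density, and \cite{Red} on the relation between density and frame bounds for non-spectral sets. To our knowledge, no lower bound by a power of $1/\e$, valid for all sampling sets, has been obtained for any convex spectrum, in either the uniform or the quadratic norm.

The purpose of this paper is to prove such bounds. The main result, Theorem \ref{ThA}, shows that a lack of symmetry of the spectrum forces a power of $1/\e$, in both norms. It applies to a triangle, although a filter that cuts off a triangle with transition width $\e$ can have norm $O(\log^2(1/\e))$. The proof studies the error of linear prediction of one exponential from the others on the sampling set. On average, this error has to drop by a fixed factor whenever the distance to the boundary of the spectrum is reduced by a fixed factor. Theorem \ref{ThC} shows that, for bounded signals, curvature also forces a power. Together with the upper bounds of Theorem \ref{ThU}, these results determine which planar convex spectra with piecewise $C^2$ boundary have a polylogarithmic cost.

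\section{The main results}
\label{SecM}
\subsection*{Some notations}

We write $e(s)=e^{2\pi is}$ and $\check w(t)=\int w(\o)e(\o\cdot t)d\o$; thus the signal $e(\o\cdot t)$ has frequency $\o$. We denote by $|S|$ the Lebesgue measure of $S\subset\R^d$, and by $\HH$ the $(d-1)$-dimensional Hausdorff measure.

For a compact set $S$, we denote by $\V(S)$ the space of bounded continuous functions $x:\R^d\to\C$ whose distributional Fourier transform is supported in $S$.

Sampling sets $\Lambda\subset\R^d$ are locally finite. Their lower density is
\[
D^-(\Lambda)=\liminf_{T\to\infty}\ \inf_{t\in\R^d}T^{-d}\,\#\big(\Lambda\cap(t+[0,T]^d)\big).
\]
The upper density $D^+(\Lambda)$ is defined with $\limsup$ and $\sup$. We denote by $K(\Lambda,S)\in[1,\infty]$ the least $K$ such that $\|x\|_\infty\le K\sup_\Lambda|x|$ for all $x\in\V(S)$.

Everywhere $0<\e<1/2$. The letters $c$ and $C$ denote positive constants that depend only on the spectrum and may change from line to line.

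\begin{definition}
An interpolation formula for $\V(S)$ on $\Lambda$ is an identity
\[
x(t)=\sum_{\lambda\in\Lambda}a_\lambda(t)x(\lambda),\qquad x\in\V(S),\quad t\in\R^d .
\]
Its norm is $\sup_t\sum_\lambda|a_\lambda(t)|$. We denote by $L_S(\e)$ the infimum of the norms of all such formulae on all sets $\Lambda$ with
\begin{equation}\label{dens}
D^-(\Lambda)\le(1+\e)|S|.
\end{equation}
\end{definition}

The norm of a formula on $\Lambda$ is at least $K(\Lambda,S)$. The function $L_S$ does not change under invertible affine maps of $S$.

\begin{definition}
A set $S$ is regular if it is the closure of a bounded non-empty open set with Lipschitz boundary, and $\HH$-almost every $p\in\partial S$ lies on the boundary of an open ball contained in $S$ and of an open ball disjoint from $S$. Let $n(p)$ be the outer unit normal, and let $\mu_S$ be the image of $\HH|_{\partial S}$ under $n$. A regular set is balanced if the measure $\mu_S$ is even.
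\end{definition}

Every convex body is regular, and it is balanced if and only if it is centrally symmetric; see Section \ref{SecB}. For polytopes, being balanced is the condition from \cite{KP} mentioned above.

\begin{theorem}\label{ThA}
Let $S\subset\R^d$, $d\ge2$, be regular and not balanced. There exist $\alpha,c>0$, depending only on $S$, such that the following holds for every $\e$ and every $\Lambda$ satisfying (\ref{dens}).
\begin{enumerate}
\item $K(\Lambda,S)\ge c\,\e^{-\alpha}$. In particular, $L_S(\e)\ge c\,\e^{-\alpha}$.
\item If $0<A\le B<\infty$ and
\begin{equation}\label{frame}
A\|x\|_2^2\le\sum_{\lambda\in\Lambda}|x(\lambda)|^2\le B\|x\|_2^2,\qquad x\in\V(S)\cap L_2(\R^d),
\end{equation}
then $B/A\ge c\,\e^{-2\alpha}$.
\end{enumerate}
If $S$ is a simplex, then one can take $\alpha=1/10$.
\end{theorem}

\begin{theorem}\label{ThC}
Let $S$ be regular. Suppose that, near some point, $\partial S$ is a $C^\infty$ hypersurface with at least $j\ge1$ non-zero principal curvatures; for $j=1$, smoothness $C^2$ suffices. Then $K(\Lambda,S)\ge c\,\e^{-j/4}$ for every $\Lambda$ satisfying (\ref{dens}). In particular, $L_S(\e)\ge c\,\e^{-j/4}$.
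\end{theorem}

A zonotope is a Minkowski sum of finitely many segments.

\begin{theorem}\label{ThU}
\begin{enumerate}
\item If $S$ is regular, then $L_S(\e)\le C\e^{-(d+1)/2}$.
\item If $S$ is a zonotope with non-empty interior, then $L_S(\e)\le C\log^m(1/\e)$ for some $m=m(S)$.
\end{enumerate}
\end{theorem}

These upper bounds adapt known methods. Part (i) uses the maximal volume selection of rows of a matrix, as in \cite{HM}. Part (ii) carries the induction of Debernardi and Lev \cite{DL} over to the uniform norm.

\begin{corollary}\label{CorD}
Let $S\subset\R^2$ be a convex body bounded by finitely many $C^2$ arcs. If $S$ is a centrally symmetric polygon, then $L_S(\e)\le C\log^m(1/\e)$ for some $m$. In all other cases, $c\,\e^{-\alpha}\le L_S(\e)\le C\e^{-3/2}$ for some $\alpha>0$.
\end{corollary}

\begin{corollary}\label{CorR}
If $S$ is regular and not balanced, then $L_2(S)$ has no Riesz basis of exponentials with real frequencies. This includes every convex body without a centre of symmetry.
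\end{corollary}

Corollary \ref{CorR} is the limit case $\e\to0$ of Theorem \ref{ThA}(ii). It overlaps with the non-existence results mentioned in the Introduction; our contribution is the rate.

\begin{corollary}\label{CorT}
Let $d\ge2$. Lagrange interpolation by polynomials in $z_1,\dots,z_d$ of total degree at most $n$, at any unisolvent set of nodes on the torus $|z_1|=\dots=|z_d|=1$, has Lebesgue constant at least $c(d)\,n^{1/10}$ on this torus.
\end{corollary}

\section{Some examples}

\begin{itemize}
\item For a triangle, $c\,\e^{-1/10}\le L_S(\e)\le C\e^{-3/2}$, and (\ref{dens}), (\ref{frame}) imply $B/A\ge c\,\e^{-1/5}$.
\item For a regular polygon, the cost is at most polylogarithmic if the number of sides is even, and at least a power of $1/\e$ if it is odd.
\item For a ball in $\R^d$, $d\ge2$, we have $c\,\e^{-(d-1)/4}\le L_S(\e)\le C\e^{-(d+1)/2}$.
\item For polynomials of total degree at most $n$ on a real square, the Padua points have Lebesgue constant $O(\log^2n)$ \cite{Pad}. By Corollary \ref{CorT}, no such nodes exist on the two-dimensional torus.
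\end{itemize}

\section{Background: geometry of the spectrum and periodic signals}
\label{SecB}

This section lists the known facts and the auxiliary statements used below. The lemmas are proved in Section \ref{ssecAux}.

\subsection{Some known facts}

\begin{itemize}
\item[(F1)] If $S$ is regular, then the $\delta$-neighbourhood of $\partial S$ has measure $2\delta\HH(\partial S)+o(\delta)$ as $\delta\to0$ \cite[3.2.39]{Fed}.
\item[(F2)] The boundary of a convex body is twice differentiable almost everywhere, so the body is regular. A convex body is determined by $\mu_S$ up to translation. If $\nu$ is an even signed measure on the unit sphere and $\int|a\cdot u|\,d\nu(u)=0$ for all $a\in\R^d$, then $\nu=0$. See \cite{Sch}.
\item[(F3)] Let a real function $\varphi\in C^\infty$ have Hessian of rank at least $j$ at a point, and let $\chi\in C_c^\infty$ be supported close enough to this point. Then $|\int\chi(y)e(a\cdot y+s\varphi(y))dy|\le C|s|^{-j/2}$ uniformly in $a$. For $j=1$ this follows from van der Corput's lemma, and $\varphi\in C^2$ suffices. See \cite[Ch.~VIII]{St}.
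\item[(F4)] For a polytope $W\subset\R^d$ and $T\ge2$, we have $\int_{|t|\le T}|\check 1_W(t)|dt\le C\log^dT$ \cite{BCT}.
\end{itemize}

\subsection{The boundary layer}

Let $S$ be regular. Let $\rho(\o)$ be the distance from $\o$ to $\partial S$, taken with the plus sign in $S$ and the minus sign outside. The function $\rho$ is $1$-Lipschitz. Let $\Sigma_r$ be the closed set of the points of $\partial S$ at which both tangent balls can be taken of radius $r$. Then $\HH(\partial S\setminus\Sigma_r)\to0$ as $r\to0$. We call a point {\em $r$-ordinary} if it equals $p-\tau n(p)$ with $p\in\Sigma_r$ and $|\tau|<r/2$.

\begin{lemma}\label{LemN}
\begin{enumerate}
\item For $p\in\Sigma_r$, we have $\rho(p-\tau n(p))=\tau$ if $|\tau|\le r$, and
\[
|\rho(p+y)+y\cdot n(p)|\le|y|^2/(2r),\qquad y\in\R^d .
\]
\item The coordinates $(p,\tau)$ of an $r$-ordinary point are unique, and $d\o=(1+O(|\tau|/r))\,d\HH(p)\,d\tau$ in these coordinates.
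\item The points with $|\rho|\le\delta$ that are not $r$-ordinary have measure $2\delta\HH(\partial S\setminus\Sigma_r)+o(\delta)$ as $\delta\to0$.
\end{enumerate}
\end{lemma}

We denote by $\med$ the median of three real numbers.

\begin{lemma}\label{LemM}
If $S$ is regular and not balanced, then there exist vectors $v_1,v_2,v_3$ of length at most $1$ such that
\[
m_0:=\int_{\partial S}\med(v_1\cdot n,\,v_2\cdot n,\,v_3\cdot n)\,d\HH>0 .
\]
\end{lemma}

\subsection{Formulae, sampling inequalities and periodization}

The next three lemmas rest on standard duality and periodization arguments. Let $\TT^d=\R^d/\ZZ^d$ and $e_k(t)=e(k\cdot t)$. For a finite set $\Gamma\subset\ZZ^d$, let ${\cal P}(\Gamma)$ be the span of $\{e_k\}_{k\in\Gamma}$.

\begin{lemma}\label{LemF}
If $S'$ is a compact neighbourhood of $S$ and $K(\Lambda,S')<\infty$, then there is an interpolation formula for $\V(S)$ on $\Lambda$ with norm at most $K(\Lambda,S')$.
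\end{lemma}

\begin{lemma}\label{LemP}
Let $R>0$, let $\Gamma\supset\ZZ^d\cap(RS+[-1,1]^d)$ be finite, and let $X\subset\TT^d$ be a finite set such that $\|f\|_\infty\le K\max_X|f|$ for $f\in{\cal P}(\Gamma)$. Then the set $\Lambda=R(X+\ZZ^d)$ has density $R^{-d}\#X$, and $K(\Lambda,S)\le K$.
\end{lemma}

For a regular set $S$ and $\e<\max\rho$, let
\[
\Gamma_R=\{k\in\ZZ^d:\ \rho(k/R)>\e\},\qquad N_R=(1+2\e)|S|R^d .
\]
We say that $S$ has {\em property $(\e,\kappa)$} if, for arbitrarily large $R$, there is a probability measure $\sigma$ on $\TT^d$, supported on at most $N_R$ points, such that
\begin{equation}\label{lower}
\int_{\TT^d}|f|^2dt\le\kappa\int|f|^2d\sigma,\qquad f\in{\cal P}(\Gamma_R).
\end{equation}

\begin{lemma}\label{LemT}
Let $S$ be regular, let $\e<\max\rho$, and let $\Lambda$ satisfy (\ref{dens}).
\begin{enumerate}
\item Let $K=K(\Lambda,S)<\infty$. For arbitrarily large $R$, there exist a set $X\subset\TT^d$ with $\#X\le N_R$ and Borel functions $a_y$, $y\in X$, such that
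\begin{equation}\label{fin}
f(t)=\sum_{y\in X}a_y(t)f(y),\qquad\sum_{y\in X}|a_y(t)|\le K,\qquad f\in{\cal P}(\Gamma_R),\quad t\in\TT^d .
\end{equation}
Moreover, $S$ has property $(\e,K^2)$.
\item If (\ref{frame}) holds, then $S$ has property $(\e,2B/A)$.
\end{enumerate}
\end{lemma}

\section{Proofs}
\subsection{Proofs of auxiliary results}
\label{ssecAux}

For a unit vector $n$, $T>0$ and $y\in\R^d$, we have
\begin{equation}\label{elem}
|Tn+y|\le\frac{T^2+|Tn+y|^2}{2T}=T+y\cdot n+\frac{|y|^2}{2T}.
\end{equation}

{\em Proof of Lemma \ref{LemN}}. We have $\rho(p\mp rn(p))=\pm r$. Since $\rho$ is $1$-Lipschitz, this gives the first statement in (i), and also
\[
r-|rn(p)+y|\le\rho(p+y)\le|rn(p)-y|-r .
\]
The second statement follows from (\ref{elem}).

For an $r$-ordinary point, $\tau$ is the value of $\rho$ and $p$ is the only nearest point of $\partial S$. For $p,p'\in\Sigma_r$, the inner ball at either point is disjoint from the outer ball at the other. Hence $|p-p'\pm r(n(p)+n(p'))|\ge2r$. Adding the squares of these two inequalities gives $r|n(p)-n(p')|\le|p-p'|$. Now (ii) follows from the area formula on the rectifiable set $\Sigma_r\times(-r/2,r/2)$ \cite[3.2.20]{Fed}. Statement (iii) follows from (ii) and (F1). $\Box$

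\medskip
{\em Proof of Lemma \ref{LemM}}. The integral is multiplied by $s$ when all three vectors are multiplied by $s\in\R$. So it suffices to show that it is not identically zero. Suppose that it is. Choose $b$ with $\mu_S(b^\perp)=0$, take the vectors $0,a,Tb$, and let $T\to+\infty$. By dominated convergence,
\[
\int\big(a\cdot u+|a\cdot u|\sgn(b\cdot u)\big)\,d\mu_S(u)=0,\qquad a\in\R^d .
\]
The first term integrates to zero by the divergence theorem. By (F2), the even part of the measure $\sgn(b\cdot u)\mu_S(du)$ is zero. This even part equals $\frac12\sgn(b\cdot u)(\mu_S(du)-\mu_S(-du))$. Hence $\mu_S$ is even, a contradiction. $\Box$

\medskip
{\em Proof of Lemma \ref{LemF}}. The signals $z\in\V(S')$ that vanish at infinity restrict to a subspace of $c_0(\Lambda)$. By the Hahn--Banach theorem, $z(t)=\sum_\lambda b_\lambda(t)z(\lambda)$ for these signals, with $\sum_\lambda|b_\lambda(t)|\le K(\Lambda,S')$. Apply this to $z=x\,\phi(\cdot-t)$, where $x\in\V(S)$ and $\phi$ is a Schwartz function with $\phi(0)=\|\phi\|_\infty=1$ and with spectrum close to $0$. $\Box$

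\medskip
{\em Proof of Lemma \ref{LemP}}. The function $\Phi(t)=\prod_i(\sin(\pi t_i)/(\pi t_i))^2$ has spectrum in $[-1,1]^d$, and $\sum_k\Phi(t+k)=1$. For $x\in\V(S)$ and $s\in\R^d$, let
\[
f(t)=\sum_{k\in\ZZ^d}x(R(t+k))\,\Phi(t+k-s).
\]
Then $f\in{\cal P}(\Gamma)$, $f(s)=x(Rs)$, and $\max_X|f|\le\sup_\Lambda|x|$. $\Box$

\medskip
{\em Proof of Lemma \ref{LemT}}. Fix $\ell>0$, to be chosen below. By (\ref{dens}), there are arbitrarily large $R$ and cubes $J'$ of side $R+2\ell$ with $\#(\Lambda\cap J')\le N_R$. Let $J$ be the concentric cube of side $R$, and let $X$ be the image of $R^{-1}(\Lambda\cap J')$ in $\TT^d$. Let $f\in{\cal P}(\Gamma_R)$.

(i) Take a Schwartz function $\phi$ with spectrum in $\{|\o|\le\e\}$ and $\phi(0)=\|\phi\|_\infty=1$. Choose $\ell$ such that $|\phi(t)|\le1/(2K)$ for $|t|\ge\ell$. Let $|f(s/R)|=\|f\|_\infty$ with $s\in J$. The signal $f(t/R)\phi(t-s)$ belongs to $\V(S)$, so
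\[
\|f\|_\infty\le K\max\big(\max_X|f|,\ \|f\|_\infty/(2K)\big).
\]
Hence $\|f\|_\infty\le K\max_X|f|$. The Hahn--Banach theorem gives (\ref{fin}), and the admissible coefficient vector of least Euclidean norm is a Borel function of $t$. By the Cauchy--Schwarz inequality,
\[
\int|f|^2dt\le K\sum_{y\in X}w_y|f(y)|^2,\qquad w_y=\int|a_y|dt,\qquad\sum_yw_y\le K .
\]
Normalizing $\sum_yw_y\delta_y$ gives (\ref{lower}) with $\kappa=K^2$.

(ii) Take a Schwartz function $\psi$ with spectrum in $\{|\o|\le\e/2\}$ and $\int|\psi|^4=1$. Let $w_\lambda=\int_J|\psi(\lambda-s)|^4ds$. Applying (\ref{frame}) to $f(t/R)\psi^2(t-s)$ and integrating over $s\in J$, we get
\[
AR^d\|f\|_2^2\le\sum_\lambda w_\lambda|f(\lambda/R)|^2\le BR^d\|f\|_2^2 .
\]
Taking $f=e_k$ shows that $\sum_\lambda w_\lambda\le BR^d$. The upper bound in (\ref{frame}), applied to $f(t/R)\psi(t-s)$, shows that the terms with $\lambda\notin J'$ contribute at most
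\[
\sup_{|t|\ge\ell}|\psi(t)|^2\,\|\psi\|_2^2\,BR^d\|f\|_2^2 .
\]
Choose $\ell$ such that this is at most $\frac12AR^d\|f\|_2^2$, and normalize $\sum_{\lambda\in J'}w_\lambda\delta_{\lambda/R}$. $\Box$

\subsection{Proof of Theorem \ref{ThA}}

Since $K\ge1$ and $B/A\ge1$, it suffices to consider small $\e$. By Lemma \ref{LemT}, statements (i) and (ii) follow, with $\alpha=\beta/2$, from the next proposition.

\begin{proposition}\label{PropA}
Let $S$ be regular and not balanced. There exist $\beta,\e_0>0$ such that, for $\e<\e_0$, property $(\e,\kappa)$ implies $\kappa>\e^{-\beta}$.
\end{proposition}

We will find three translates of a slightly shrunken $S$ such that the set of points covered at least twice has larger measure than $S$. Any two points of this set lie in a common translate. If $\kappa$ is small, this yields more nearly orthogonal vectors than $L_2(\sigma)$ can contain. The vectors are prediction errors with respect to an ordering of $\ZZ^d$, a device familiar from \cite{HL}.

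\medskip
{\em Proof of Proposition \ref{PropA}}. Let $v_i$ and $m_0$ be as in Lemma \ref{LemM}. Let $\gamma\in(0,1)$ be a small number that depends only on $S$ and will be fixed at the end. The constants $C$ below do not depend on $\gamma$. Put
\[
q=3+2/\gamma,\qquad\beta=\frac{\gamma}{4\HH(\partial S)\log(q/\gamma)} .
\]
Choose $r$ with $\HH(\partial S\setminus\Sigma_r)\le\gamma$. We assume that $\e$ is small enough in terms of $S$, $\gamma$ and $r$. Suppose that (\ref{lower}) holds with $\kappa\le\e^{-\beta}$ for some $R>\sqrt d/\e$. Norms and projections in this proof refer to $L_2(\sigma)$. This space has dimension at most $N_R$, and multiplication by $e_k$ is unitary in it.

\medskip
{\em Step 1: prediction errors.} For $\xi\in\R^d$ with $\rho(\xi)>2\e$, let $\Pi(\xi)$ be the set of $l\in\ZZ^d$ such that either $\rho(\xi+l/R)>\rho(\xi)$, or $\rho(\xi+l/R)=\rho(\xi)$ and $l$ precedes $0$ lexicographically. Let $u(\xi)$ be the component of the constant function $1$ orthogonal to ${\cal P}(\Pi(\xi))$. Then
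\begin{equation}\label{ubound}
\kappa^{-1}\le\|u(\xi)\|^2\le1 .
\end{equation}
The upper bound is clear. For the lower one, represent $u(\xi)$ by $f\in1+{\cal P}(\Pi(\xi))$, and choose $k\in\ZZ^d$ with $|k/R-\xi|<\e$. Then $e_kf\in{\cal P}(\Gamma_R)$ and $\int|f|^2dt\ge1$, so (\ref{lower}) applies.

Let $p\in\Sigma_r$, $2\e<\tau\le\tau'\le r$, $\xi=p-\tau n(p)$ and $\xi'=p-\tau'n(p)$. Then $\rho(\xi')-\rho(\xi)=|\xi'-\xi|$. Since $\rho$ is $1$-Lipschitz,
\[
\rho(\xi+l/R)-\rho(\xi)\ge\rho(\xi'+l/R)-\rho(\xi'),\qquad l\in\ZZ^d .
\]
Therefore $\Pi(\xi')\subset\Pi(\xi)$. It follows that
\[
F_p(\tau):=\log\|u(p-\tau n(p))\|^2
\]
is non-decreasing in $\tau$, and that $\langle u(\xi),u(\xi')\rangle=\|u(\xi)\|^2$. Hence
\begin{equation}\label{angle}
{\rm dist}^2\Big(\frac{u(\xi)}{\|u(\xi)\|},\ \C u(\xi')\Big)=1-\frac{\|u(\xi)\|^2}{\|u(\xi')\|^2}\le F_p(\tau')-F_p(\tau).
\end{equation}

\medskip
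{\em Step 2: choice of a scale.} Consider the numbers $\delta=\e^{1/2}(q/\gamma)^j$, $j=0,1,\dots$, that do not exceed $\e^{1/4}$. There are at least $\log(1/\e)/(4\log(q/\gamma))$ of them. The intervals $[\gamma\delta,q\delta]$ do not overlap and lie in $(2\e,r/2)$. By (\ref{ubound}), the total increment of $F_p$ over them is at most $\log\kappa\le\beta\log(1/\e)$. Hence one of these numbers satisfies
\begin{equation}\label{scale}
\int_{\Sigma_r}\big(F_p(q\delta)-F_p(\gamma\delta)\big)\,d\HH(p)\le\gamma .
\end{equation}
We fix this $\delta$. By Lemma \ref{LemN}(iii), the points with $|\rho|\le3\delta$ that are not $r$-ordinary have measure at most $7\gamma\delta$.

\medskip
{\em Step 3: three translates.} Let
\[
G_i=\{\o:\ \rho(\o-\delta v_i)>\gamma\delta\},\qquad i=1,2,3,
\]
and let $G$ be the set of points that belong to at least two of these sets. The sets $G$ and $S$ can differ only where $|\rho|\le2\delta$. For an $r$-ordinary point $\o=p-\tau n(p)$ in this layer, Lemma \ref{LemN}(i) gives
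\[
\rho(\o-\delta v_i)=\tau+\delta v_i\cdot n(p)+O(\delta^2/r).
\]
Thus $\o\in G$ whenever $\tau>2\gamma\delta-\delta\med_i(v_i\cdot n(p))$, whereas $\o\in S$ exactly when $\tau\ge0$. Integrating with the help of Lemma \ref{LemN}(ii), we obtain
\begin{equation}\label{big}
|G|\ge|S|+m_0\delta-C\gamma\delta .
\end{equation}

\medskip
{\em Step 4: comparison of projections.} Let $\theta$ be uniformly distributed in $[0,1/R)^d$, and let ${\bf E}$ denote the mean over $\theta$. Put $\o_k=\theta+k/R$. For a non-negative Borel function $g$,
\begin{equation}\label{mean}
{\bf E}\sum_{k\in\ZZ^d}g(\o_k)=R^d\int g(\o)d\o .
\end{equation}
For a bounded set $E\subset\R^d$, let $[E]=\{k:\o_k\in E\}$, and let $P(E)$ be the orthogonal projection onto ${\cal P}([E])$.

Order $[G_i]$ by decreasing values of $\rho(\o_k-\delta v_i)$, resolving ties lexicographically. The predecessors of $k$ form the set $k+\Pi(\o_k-\delta v_i)$. By (\ref{ubound}), the functions $e_k$, $k\in[G_i]$, are linearly independent in $L_2(\sigma)$. Their Gram--Schmidt orthonormalization is
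\[
b_k^i=e_k\,\frac{u(\o_k-\delta v_i)}{\|u(\o_k-\delta v_i)\|}.
\]
For $E\subset G_i$, let $P^i(E)$ be the orthogonal projection onto the span of $\{b^i_k\}_{k\in[E]}$.

We claim that, if $i\in I\subset\{1,2,3\}$ and $E=\bigcap_{j\in I}G_j$, then
\begin{equation}\label{HS}
{\bf E}\,\|P(E)-P^i(E)\|_{HS}^2\le C\gamma\delta R^d,
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The two projections have the same rank, so
\[
\|P(E)-P^i(E)\|_{HS}^2=2\sum_{k\in[E]}d_k^2,\qquad d_k={\rm dist}\big(b_k^i,{\cal P}([E])\big)\le1 .
\]
Let $k\in[E]$, $\xi=\o_k-\delta v_i$ and $\tau=\rho(\xi)>\gamma\delta$. There are three cases.

(a) $\tau>3\delta$. For $l\in\Pi(\xi)\cup\{0\}$ and every $j$, we have $\rho(\o_{k+l}-\delta v_j)\ge\tau-2\delta>\gamma\delta$. Hence $d_k=0$.

(b) $\tau\le3\delta$, the point $\xi=p-\tau n$ is $r$-ordinary with $n=n(p)$, and
\begin{equation}\label{good}
\tau+\delta(v_j-v_i)\cdot n>2\gamma\delta\quad\hbox{for all }j\in I .
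\end{equation}
Put $\xi'=p-q\delta n$. Let $l\in\Pi(\xi')\cup\{0\}$ and $j\in I$. Then $\rho(\xi'+l/R)\ge q\delta$, and
\[
\o_{k+l}-\delta v_j=(\xi'+l/R)+(q\delta-\tau)n+\delta(v_i-v_j).
\]
Apply (\ref{elem}) with $T=q\delta-\tau\ge2\delta/\gamma$ and $y=\delta(v_i-v_j)$, so that $|y|^2/(2T)\le\gamma\delta$. We get
\[
\rho(\o_{k+l}-\delta v_j)\ge q\delta-|Tn+y|\ge\tau+\delta(v_j-v_i)\cdot n-\gamma\delta>\gamma\delta .
\]
Thus $e_ku(\xi')\in{\cal P}([E])$. By (\ref{angle}), $d_k^2\le F_p(q\delta)-F_p(\gamma\delta)$. By (\ref{scale}), (\ref{mean}) and Lemma \ref{LemN}(ii), these $k$ contribute at most $C\gamma\delta R^d$ to the mean.

(c) $\tau\le3\delta$, and $\xi$ is not $r$-ordinary or (\ref{good}) fails. If $\xi$ is $r$-ordinary, then the left side of (\ref{good}) is positive, by Lemma \ref{LemN}(i) and the condition $\o_k\in G_j$. So, for a given $p$, the failure of (\ref{good}) confines $\tau$ to at most three intervals of length $2\gamma\delta$. Hence all the points $\xi$ of this case lie in a set of measure at most $C\gamma\delta$ that does not depend on $\theta$. By (\ref{mean}), they contribute at most $C\gamma\delta R^d$. This proves (\ref{HS}).

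\medskip
{\em Step 5: counting dimensions.} Let
\[
E_0=G_1\cap G_2\cap G_3,\qquad E_1=G_2\cap G_3,\qquad E_2=G_1\cap G_3,\qquad E_3=G_1\cap G_2 .
\]
The set $G$ is the disjoint union of $E_0$ and the three sets $E_i\setminus E_0$. For $i=1,2,3$, the operator $Q_i=P(E_i)-P(E_0)$ is an orthogonal projection of rank $\#[E_i\setminus E_0]$, and $Q_iP(E_0)=0$.

Let $\{i,j,h\}=\{1,2,3\}$. Both $E_i$ and $E_j$ lie in $G_h$. The projections $Q_i'=P^h(E_i)-P^h(E_0)$ and $Q_j'=P^h(E_j)-P^h(E_0)$ correspond to disjoint parts of one orthonormal system, so $Q_i'Q_j'=0$. Therefore $\|Q_iQ_j\|_{HS}\le\|Q_i-Q_i'\|_{HS}+\|Q_j-Q_j'\|_{HS}$, and (\ref{HS}) gives
\[
{\bf E}\tr Q_iQ_j={\bf E}\|Q_iQ_j\|_{HS}^2\le C\gamma\delta R^d .
\]
For $W=P(E_0)+Q_1+Q_2+Q_3$, we have
\[
0\le\tr({\rm Id}-W)^2=\dim L_2(\sigma)-\#[G]+2\sum_{i<j}\tr Q_iQ_j .
\]
Taking the mean and dividing by $R^d$, we obtain $|G|\le(1+2\e)|S|+C\gamma\delta$. Together with (\ref{big}) and $\delta\ge\e^{1/2}$, this gives
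\[
m_0\le2|S|\e^{1/2}+C\gamma .
\]
This is false if $C\gamma\le m_0/2$ and $\e$ is small. $\Box$

\medskip
The exponent $1/10$ for simplices follows from Lemma \ref{LemT}, affine invariance and the next proposition, since $\frac12\log_2\frac43>\frac15$.

\begin{proposition}\label{PropS}
Let $d\ge2$ and $S=\{\o:\o_i\ge0,\ \sum_i\o_i\le1\}$. Property $(\e,\kappa)$ implies that
\[
\log\kappa\ge\Big(\frac12\log_2\frac{2d}{d+1}-o(1)\Big)\log\frac1\e\qquad\hbox{as }\e\to0 .
\]
\end{proposition}

{\em Proof of Proposition \ref{PropS}}. Let $\Delta_n=\ZZ^d\cap nS$. Take $R>1/\e$ and $\sigma$ as in (\ref{lower}). The set $\Gamma_R$ contains a translate of $\Delta_M$ for an integer $M\ge(1-C\e)R$. Hence $\dim L_2(\sigma)\le(1+C\e)M^d/d!$.

For a subset $\Gamma$ of a translate of $\Delta_M$, let $H(\Gamma)$ be the logarithm of the Gram determinant of $\{e_k\}_{k\in\Gamma}$ in $L_2(\sigma)$. It is invariant under translations of $\Gamma$. Adding one point changes $H$ by the logarithm of a squared prediction error, which lies in $[-\log\kappa,0]$ as in (\ref{ubound}). Put
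\[
h(n)=H(\Delta_n),\qquad V=\frac{M^{d-1}}{(d-1)!},\qquad g(m)=\frac{h(M-m)-h(M)}{mV}.
\]
Then $0\le g(m)\le(1+o(1))\log\kappa$.

Let $m$ be an integer with $\e M\log(1/\e)\le m\le M/\log(1/\e)$; the terms $o(1)$ below are uniform in $m$. Let $\Gamma=\Delta_{M-2m}$. For $i=0,\dots,d$, let $\Gamma^i$ be obtained by relaxing the $i$th of the $d+1$ inequalities that define $\Gamma$ by $m$. Each $\Gamma^i$ is a translate of $\Delta_{M-m}$. For $i\ne j$, we have $\Gamma^i\cap\Gamma^j=\Gamma$, and $\Gamma^i\cup\Gamma^j$ lies in a translate of $\Delta_M$. In particular, $H(\Gamma^i\cup\Gamma^j)\ge h(M)$.

Let $Q_i$ be the orthogonal projection onto ${\cal P}(\Gamma^i)\ominus{\cal P}(\Gamma)$ in $L_2(\sigma)$. These projections have a common rank $s=(1+o(1))mV$. Their ranges lie in the orthogonal complement of ${\cal P}(\Gamma)$, which has dimension at most $(2+o(1))s$. By the Cauchy--Schwarz inequality for the eigenvalues of $\sum_iQ_i$,
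\[
(d+1)s+\sum_{i\ne j}\tr Q_iQ_j=\tr\Big(\sum_iQ_i\Big)^2\ge\frac{(d+1)^2s}{2+o(1)} .
\]
So $\tr Q_iQ_j\ge(\frac{d-1}{2d}-o(1))s$ for some $i\ne j$. Let $c_1,\dots,c_s$ be the cosines of the principal angles between the ranges of $Q_i$ and $Q_j$; then $\sum_\nu c_\nu^2=\tr Q_iQ_j$. The formula for a block Gram determinant and Jensen's inequality give
\[
H(\Gamma^i)+H(\Gamma^j)-H(\Gamma)-H(\Gamma^i\cup\Gamma^j)=-\sum_{\nu=1}^s\log(1-c_\nu^2)\ge\Big(\log\frac{2d}{d+1}-o(1)\Big)s .
\]
The left side is at most $2h(M-m)-h(M-2m)-h(M)=2mV(g(m)-g(2m))$. Hence
\[
g(m)-g(2m)\ge\frac12\log\frac{2d}{d+1}-o(1).
\]
It remains to sum over the $(1+o(1))\log_2(1/\e)$ powers of two in the range of $m$. This proves the proposition and completes the proof of Theorem \ref{ThA}. $\Box$

\subsection{Proof of Theorem \ref{ThC}}

We may assume that $\e$ is small and $K=K(\Lambda,S)<\infty$. After a rotation, $S$ coincides near the given point with $\{\o=(\o',\o_d):\o_d\le\varphi(\o')\}$. Choose $\chi\ge0$ as in (F3), equal to $1$ on an open ball $U\subset\R^{d-1}$. Choose a real $\psi\in C_c^\infty(\R)$ such that $\psi\ge1$ on $[0,1]$, $\psi\ge0$ outside $(-2,-1)$, and $\int s^l\psi(s)ds=0$ for $l=0,\dots,d$. Then $|\check\psi(s)|\le C|s|^{j/2}$ for all $s$. Let $\delta=C_1\e$, and let
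\[
w(\o)=\chi(\o')\,\psi\Big(\frac{\o_d-\varphi(\o')}{\delta}\Big),\qquad Y=\{\o:\ \o'\in U,\ 0<\o_d-\varphi(\o')<\delta\}.
\]
The set $Y$ lies outside $S$, has measure $|U|\delta$, and $w\ge1$ on it. We fix $C_1=C_1(S)$ so large that $w\ge0$ outside $\{\rho>\e\}$, and
\begin{equation}\label{excess}
|\{\rho>\e\}|+|Y|\ge(1+2\e)|S|+2\e .
\end{equation}
The latter is possible by (F1). By (F3),
\begin{equation}\label{wcheck}
|\check w(t)|=\delta\,|\check\psi(\delta t_d)|\,\Big|\int\chi(\o')\,e\big(t'\cdot\o'+t_d\varphi(\o')\big)d\o'\Big|\le C\e^{1+j/2}.
\end{equation}

For large $R$, a similar bound holds for sums over the lattice. Let $w_R$ be equal to $w(k/R)$ on the cube of side $1/R$ centred at $k/R$. For $y\in[-1/2,1/2]^d$,
\[
\check w_R(Ry)=R^{-d}\sum_kw(k/R)e_k(y)\,\prod_{i=1}^d\frac{\sin\pi y_i}{\pi y_i}.
\]
The product is at least $(2/\pi)^d$, and $\|w_R-w\|_1\to0$ as $R\to\infty$. Hence (\ref{wcheck}) gives, for large $R$,
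\begin{equation}\label{wsum}
\Big\|\sum_kw(k/R)e_k\Big\|_\infty\le C\e^{1+j/2}R^d .
\end{equation}

Take a large $R$ as in Lemma \ref{LemT}(i), and let $\nu_t=\delta_t-\sum_{y\in X}a_y(t)\delta_y$. This measure has total variation at most $1+K$, and $\nu_t(e_k)=0$ for $k\in\Gamma_R$. Let $\Gamma'=\Gamma_R\cup(\ZZ^d\cap RY)$. The sign properties of $w$ and (\ref{wsum}) give
\[
\sum_{k\in\Gamma'}|\nu_t(e_k)|^2\le\sum_{k\in\ZZ^d}w(k/R)|\nu_t(e_k)|^2\le C(1+K)^2\e^{1+j/2}R^d .
\]
The integral of the left side over $t\in\TT^d$ is the squared Hilbert--Schmidt norm of the operator ${\cal P}(\Gamma')\to L_2(\TT^d)$ that takes $f$ to the function $t\mapsto\nu_t(f)$. This operator fixes every $f$ that vanishes on $X$. By (\ref{excess}), these $f$ form a subspace of dimension at least $\#\Gamma'-N_R\ge\e R^d$. Therefore $\e\le C(1+K)^2\e^{1+j/2}$. $\Box$

\subsection{Proof of Theorem \ref{ThU}}

In both parts it suffices to treat small $\e$ and to obtain the density $(1+C\e)|S|$, since $\e$ can then be replaced by $\e/C$.

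(i) Let $R=1/\e$, $\Gamma=\ZZ^d\cap(RS+[-2,2]^d)$, $n=\#\Gamma$, and $m=n+\lfloor\e n\rfloor$. By (F1), $m\le(1+C\e)|S|R^d$. Let $v(t)$ be the column $(e_k(t))_{k\in\Gamma}$. Choose $y_1,\dots,y_m\in\TT^d$ that maximize the determinant of $G=\sum_{i=1}^mv(y_i)v(y_i)^*$; this maximum is positive. For any $y_0\in\TT^d$, let $G'=G+v(y_0)v(y_0)^*$ and $\tau=v(y_0)^*G^{-1}v(y_0)$. By maximality,
\[
(m+1)\det G\ge\sum_{i=0}^m\det\big(G'-v(y_i)v(y_i)^*\big)=(m+1-n)\det G'=(m+1-n)(1+\tau)\det G .
\]
Hence $\tau\le1/\e$. The numbers $a_i=v(y_i)^*G^{-1}v(y_0)$ satisfy $v(y_0)=\sum_{i=1}^ma_iv(y_i)$ and $\sum_{i=1}^m|a_i|^2=\tau$. Therefore
\[
\|f\|_\infty\le\sqrt{m/\e}\,\max_{1\le i\le m}|f(y_i)|,\qquad f\in{\cal P}(\Gamma).
\]
Apply Lemma \ref{LemP} to $S'=S+[-\e,\e]^d$, and then Lemma \ref{LemF}.

(ii) Let $Z$ be a zonotope with non-empty interior, centred at $0$. We show that there is a set $\Lambda$ with
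\begin{equation}\label{zon}
D^+(\Lambda)\le(1+C\e)|Z|,\qquad K(\Lambda,(1-\e)Z)\le C\log^m(1/\e).
\end{equation}
By dilation, the same statement then holds with $(1+C'\e)Z$ in place of $(1-\e)Z$, for any fixed $C'$. So (ii) will follow from Lemma \ref{LemF}.

We use induction on the number of segments, in all dimensions at once. If $d=1$ or the number of segments equals $d$, we may assume that $Z=[-1/2,1/2]^d$. Then (\ref{zon}) holds for $\Lambda=\ZZ^d$ and $m=d$, by the classical oversampling formula with the kernel
\[
\prod_{i=1}^d\frac{\sin\pi t_i}{\pi t_i}\cdot\frac{\sin(\pi\e t_i/2)}{\pi\e t_i/2}.
\]

Otherwise $Z=Z'+I$, where $I$ is a segment and $Z'$ is a zonotope with non-empty interior and fewer segments. After a linear map, $I=[-b/2,b/2]$ with $b=(0,\dots,0,1)$. Let $Z''$ be the projection of $Z$ to the first $d-1$ coordinates. The set $W=Z\setminus(Z'-b/2)$ meets every vertical line over $Z''$ in an interval of length $1$. Hence $|Z|=|Z'|+|Z''|$, the last measure being taken in $\R^{d-1}$.

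Let $\phi$ be a smooth probability density supported in $\frac12Z$, and let $E=1_W*\e^{-d}\phi(\cdot/\e)$. Then $E$ is supported in $(1+\e)Z$, and
\begin{equation}\label{part}
\sum_{k\in\ZZ}E(\o+kb)=1\quad\hbox{if }\o'\in(1-\e/2)Z''.
\end{equation}
By Bernstein's inequality and (F4),
\[
\sum_{k\in\ZZ}\int_{\R^{d-1}}|\check E(s,t_d-k)|ds\le\|\check E\|_1+\|\partial_d\check E\|_1\le C\log^d(1/\e).
\]
For $x\in\V((1-\e)Z)$, define $y\in\V((1+\e)Z)$ by
\[
y(t)=\sum_{k\in\ZZ}\int_{\R^{d-1}}x(s,k)\,\check E(t'-s,t_d-k)\,ds .
\]
We have $x(\cdot,k)\in\V((1-\e)Z'')$. By (\ref{part}), on $(1-\e/2)Z''$ the Fourier transform of $\check E(\cdot,k)$ equals $1$ for $k=0$ and $0$ for the other integers $k$. Hence $y=x$ on $\R^{d-1}\times\ZZ$, and
\[
z(t)=\frac{x(t)-y(t)}{\sin\pi t_d}
\]
is an entire function. Let $h$ be the support function of $(1+\e)Z$. The numerator at $t+is$ is $O(e^{2\pi h(s)})$. We have $|\sin\pi\zeta|\ge c\,e^{\pi|{\rm Im}\,\zeta|}$ at distance at least $1/4$ from $\ZZ$. Using the maximum principle in the last variable near the integers, we obtain $z(t+is)=O(e^{2\pi(h(s)-|s_d|/2)})$. Here $h(s)-|s_d|/2$ is the support function of $(1+\e)Z'+\e I\subset(1+C\e)Z'$. By the Paley--Wiener--Schwartz theorem, $z\in\V((1+C\e)Z')$.

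By the induction hypothesis, there are sets $\Lambda'\subset\R^d$ and $\Lambda''\subset\R^{d-1}$, of upper densities at most $(1+C\e)|Z'|$ and $(1+C\e)|Z''|$, such that $K'=K(\Lambda',(1+C\e)Z')$ and $K''=K(\Lambda'',Z'')$ are at most polylogarithmic in $1/\e$. By Bernstein's inequality, moving each point of $\Lambda'$ by at most $c/K'$ at most doubles $K'$. We move the points so that $|\sin\pi\lambda_d|\ge c/K'$ on $\Lambda'$, and put $\Lambda=\Lambda'\cup(\Lambda''\times\ZZ)$. If $|x|\le1$ on $\Lambda$, then
\[
\|y\|_\infty\le CK''\log^d(1/\e),\qquad\|z\|_\infty\le C(K')^2(1+\|y\|_\infty).
\]
Since $|x|\le|y|+|z|$ on $\R^d$, this proves (\ref{zon}). $\Box$

\subsection{Proofs of the corollaries}

{\em Proof of Corollary \ref{CorD}}. A centrally symmetric convex polygon is a zonotope, so both upper bounds follow from Theorem \ref{ThU}. Theorem \ref{ThA} applies to every other convex polygon. If $S$ is not a polygon, then one of its boundary arcs has non-zero curvature at an interior point, and Theorem \ref{ThC} applies with $j=1$. $\Box$

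\medskip
{\em Proof of Corollary \ref{CorR}}. The set of frequencies of a Riesz basis satisfies (\ref{frame}), and it has density $|S|$ by Landau's theorems \cite{La}. Theorem \ref{ThA}(ii) would then apply for every $\e$. $\Box$

\medskip
{\em Proof of Corollary \ref{CorT}}. We may assume that $n$ is large. Write $z_i=e(t_i)$, and apply Lemma \ref{LemP} with $R=1$ to the set of nodes and to the simplex $S=\{\o:\o_i\ge1,\ \sum_i\o_i\le n-d\}$. We obtain a set $\Lambda$ of density $\binom{n+d}{d}\le(1+C(d)/n)|S|$ for which $K(\Lambda,S)$ does not exceed the Lebesgue constant. By affine invariance, the constant in Theorem \ref{ThA} is the same for all simplices in $\R^d$. $\Box$

\section*{Concluding remarks}
\begin{enumerate}
\item The lower bounds are proved for $K(\Lambda,S)$. Hence they apply to the worst-case amplification of bounded errors by any method of recovery on $\V(S)$, linear or not. No periodicity or separation of $\Lambda$ is assumed.
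\item The exponents in the lower and upper bounds do not match. We have not found the exact exponent for the triangle or for the disc.
\item Theorem \ref{ThC} concerns only the uniform norm. Our arguments do not decide whether $B/A$ must grow as a power of $1/\e$ for the disc.
\item For $d\ge3$, the results do not classify all convex polytopes. For example, the octahedron is balanced but is not a zonotope, and only the bound of Theorem \ref{ThU}(i) is proved for it here.
\end{enumerate}

\end{document}
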